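# Tight Revenue Bounds for Truthful Referral Auctions on General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A referral auction sells one item on a network using only the bids and the referral tree, in which each buyer is attached to the first participant who invited her. Bhattacharya, Dave, Dey and Nath introduced such auctions and left open their optimal design beyond i.i.d. values and level-by-level rules. We determine, up to constant factors, the worst-case fraction of Myerson's revenue that referral auctions can earn. Values are independent with known priors, the tree has depth at most $d$, and truthful bidding and forwarding are required on every underlying network.

We give a randomized auction that is truthful in dominant strategies, is individually rational, runs no deficit, and earns an $\Omega(1/\log d)$ fraction on every network. No referral auction has a better worst-case order, even with Bayesian incentives, deficits, and a known distribution over networks. For deterministic dominant-strategy auctions that are individually rational and run no deficit, the fraction is $\Theta(1/d)$. It is attained by running Myerson's auction on a single level of the tree.

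## 1 Introduction

Myerson [12] showed how to maximize the revenue from one item when the buyers are given and their values are independent. His auction is deterministic, and neither lotteries nor Bayesian incentives improve on it. On a network the buyers are not given. They hear of the sale from one another, and each may prefer to keep her competitors uninformed. A *diffusion auction* [9] must make it optimal both to bid truthfully and to forward the information.

Referral programs usually credit only the first invitation that a person receives, so they operate on a tree [4]. Bhattacharya, Dave, Dey and Nath [2] brought this rule to auctions. They build the first-invite tree and sell the item down it, one level at a time. They optimize within that class for i.i.d. values with monotone hazard rate, and ask what is possible for other priors and other auctions.

We keep their tree and allow any auction on it. The difficulty is that the tree hides part of the network. When a buyer withholds an invitation, her descendants may disappear, or they may reappear elsewhere through edges that the seller never saw. A truthful auction has to guard against all these possibilities at once.

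### 1.1 Our contributions

Throughout, values are independent with known priors of finite mean, and $d$ bounds the depth of the referral tree. All auctions are individually rational, and truthfulness is required on every network. The benchmark is Myerson's revenue from all buyers who are reached.

1. We give a randomized referral auction that is truthful in dominant strategies and runs no deficit (Theorem 1). It earns an $\Omega(1/\log d)$ fraction of the benchmark on every network, without knowing the network or $d$ (Theorem 2).
2. This order is optimal in the worst case, even among Bayesian referral auctions that may run deficits. On the same instance, an auction that sees all reported edges earns a constant fraction (Theorem 3). Reducing the network to its referral tree therefore costs a worst-case factor $\Theta(\log d)$.
3. For deterministic dominant-strategy referral auctions without deficit, the worst-case fraction is $\Theta(1/d)$ (Theorem 4). This class contains every individually rational, dominant-strategy truthful member of the class in [2]. Under the no-deficit constraint, randomization can multiply the optimal revenue by $\Theta(d)$.
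4. The loss is unbounded even for i.i.d. regular values, where it can be $\Omega(\sqrt{\log d})$ (Theorem 5).

Items 2 and 3 use non-identical priors. We also show that a truthfulness claim in [2] fails on general graphs (Example 1).

### 1.2 Related work

Li et al. [9] introduced diffusion auctions, and Li, Hao and Zhao [10] characterized the truthful deterministic ones. Zhang, Zheng and Zhao [15] attain Myerson's revenue when the number of buyers is known. For unknown networks and i.i.d. values, their ratio is the monopoly price divided by the largest possible value. Huang et al. [7] give a guarantee for i.i.d. values that improves with the number of the seller's neighbors. They also observe that the optimal auction of [2] is not truthful. Zhang et al. [14] use randomization to approximate welfare up to an additive error. We know of no earlier revenue lower bound for the class of all auctions on the referral tree.

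Several ingredients have precedents. Priority by distance from the seller appears in [8, 11], and protecting the purchase that a buyer could secure by hiding others appears in [9, 15]. Randomly shifted geometric prices and buybacks are used in [1]. Inequality (1) below is Ronen's argument [13]. Theorem 3 resembles the logarithmic barrier for online auctions with an unknown number of bidders [5]. The random scales in Theorem 4 play the role that Ramsey's theorem plays in [3].

## 2 Basic Problem Setup

Let $N$ be a finite set of potential buyers, with a fixed order on their identities. A *network* gives the seller $s$ and each buyer a neighbor set $r_k\subseteq N$, and gives each buyer a response time $\delta_i>0$. Buyer $i$ reports a bid and invites a set $\hat r_i\subseteq r_i$. The seller invites all of $r_s$. The timestamps are
$$\tau_s=0,\qquad \tau_i=\delta_i+\min\{\tau_k: i\in\hat r_k\}.$$
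The parent of $i$ is the minimizer, with ties broken in a fixed order. This is the first-invite rule of [2], with an explicit model of time.

The result is the *referral tree* $T$, whose set of buyers is $V(T)$. Let $h(i)$ be the depth of $i$, and let $D(i)$ consist of $i$ and her descendants. Ancestors and descendants are always proper, and the seller does not count as an ancestor. Buyer $i$ *precedes* $j$ if she has smaller depth, or equal depth and a smaller identity.

**Definition 1 (Referral auction).** A referral auction assigns winning probabilities $g_i(T,v)$, with $\sum_i g_i\le1$, and payments $p_i(T,v)$ to the buyers of $V(T)$. These depend only on $T$, the bids of $V(T)$, and the priors. The auction is *deterministic* if every $g_i$ is $0$ or $1$.

The values $v_i\sim F_i$ are nonnegative, have finite means, and are independent of each other and of the network. Write $u_i(T,v)=v_ig_i(T,v)-p_i(T,v)$. We use Myerson's theorem in its standard form for general priors.

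**Fact 1** ([12]; [6, Ch. 3]). There are nondecreasing functions $\phi_i$, each depending only on $F_i$, with the following property. For any fixed set $S$ of buyers, give the item to the buyer with the largest positive $\phi_i(v_i)$, break ties in a fixed order, and charge her critical bid. This auction maximizes revenue among Bayesian truthful, interim individually rational auctions. Its revenue is $\mathrm{OPT}(S)=\mathbb E\max_{i\in S}\phi_i(v_i)^+$.

Let $R_i(x)=\max_{p\ge x}p\Pr(v_i\ge p)$ and $R_i=R_i(0)$. For $x>0$ and $i\in S$,
$$R_i\le \mathrm{OPT}(S),\qquad \Pr\Big(\max_{j\in S} v_j\ge x\Big)\le \frac{\mathrm{OPT}(S)}x,\qquad \mathrm{OPT}(S)\le x+\sum_{j\in S}R_j(x).\tag{1}$$
The first two bounds follow by posting a price. For the third, payments below $x$ contribute at most $x$. A critical bid of at least $x$ extracts at most $R_j(x)$ in expectation from buyer $j$.

## 3 Design Desiderata

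We use the notions of [2]. Each is required for every network, every choice of invitations by the others, and every own value in $[0,\infty)$.

- **DDSIC** (diffusion dominant strategy incentive compatibility): bidding her value and inviting all her neighbors maximizes a buyer's utility, whatever the others bid.
- **DBIC** (diffusion Bayesian incentive compatibility): the same holds in expectation over the others' values, when they bid truthfully.
- **IR** (individual rationality): a truthful buyer has nonnegative utility. **IIR** requires this only in expectation over the others' values.
- **No deficit:** $\sum_i p_i(T,v)\ge0$ for all $T$ and $v$.

Fix a tree and a DBIC auction. Let $\alpha(x)$ and $U(x)$ be the interim winning probability and utility of a buyer with value $x$. The envelope formula [12] gives
$$U(x)=U(0)+\int_0^x\alpha(y)\,dy.\tag{2}$$
In a deterministic IR auction without deficit,
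$$u_i\ge0\ \text{ for all } i,\qquad \sum_i u_i\le\text{the winner's bid},\tag{3}$$
where the right side is $0$ if nobody wins.

## 4 Structural Results

The first lemma limits what a buyer can do by withholding invitations.

**Lemma 1.** Suppose $i$ withholds some invitations and the tree changes from $T$ to $T'$. Then $V(T')\subseteq V(T)$. Every buyer who is not a descendant of $i$ in $T$ has the same path from $s$ in both trees.

*Proof.* A timestamp is the least total response time along a reported path, so deleting edges cannot decrease it. The tree path to a non-descendant of $i$ uses no edge out of $i$, so all timestamps on it are unchanged. Competing inviters can only become later, so the parents on it are unchanged too. ∎

The second lemma shows that within these limits she can do a great deal.

**Definition 2 (Reduction).** Let $i\in V(T')\subseteq V(T)$. The tree $T'$ is an *$i$-reduction* of $T$ if:

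- every child of $i$ in $T'$ is a child of $i$ in $T$; and
- every other node of $T'$ that is not a leaf of $T$, including $s$, has the same children in both trees.

**Lemma 2.** If $T'$ is an $i$-reduction of $T$, then every DDSIC referral auction satisfies $u_i(T,v)\ge u_i(T',v)$. Every DBIC referral auction satisfies this in expectation over $v_{-i}$.

*Proof.* Take the network consisting of the edges of both trees. Every edge outside $T$ starts at a leaf of $T$. Give those leaves response time $|N|+1$, and give the other buyers response time $1$.

Each buyer's parent in $T$ then has timestamp at most $|N|$, and her other inviters have larger timestamps. So the referral tree is $T$. If $i$ invites only her children in $T'$, then each node of $T'$ invites exactly its children in $T'$. So the referral tree becomes $T'$. ∎

**Example 1.** Let $T$ have edges $s\to o,i$; $\ i\to a,b,b'$; and $a\to c,e$. Buyers $o,c,e$ bid $1,3,2$, and the others bid $0$. Run the level-by-level auction of [2] with the second-price rule at each level. Buyer $i$ pays $1$ and collects $1$, because only one branch below her can afford that price.

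Dropping $a$ and adding $b\to c$ and $b'\to e$ gives an $i$-reduction. In it, $i$ pays $1$ and collects $2$. So this auction is not DDSIC on general graphs, contrary to the claim in [2, §6.2].

## 5 A DDSIC Referral Auction with Logarithmic Loss

A buyer near the seller can make the market look small, so she must be offered a low price. In a large market that offer must be bought back. Our auction, *Level-by-Level Buyback* (LbLB), pays for each buyback by selling a small lottery ticket to one of her descendants.

Let $w_h=h(h+1)$, so that $\sum_{h\ge1}1/w_h=1$. Let $m_h$ be the least power of two with $K_h:=2^{m_h}\ge32w_h^2$. Then $K_h\ge256$ and $m_h\le18\log_2(h+1)$.

Draw $\omega$ uniformly from $\{0,\dots,m_{|N|}-1\}$, and define the price grids
$$\Gamma_h=\{2^z: z\in\mathbb Z,\ z\equiv\omega \pmod{m_h}\}.$$
These are nested: $\Gamma_{h+1}\subseteq\Gamma_h$.

Consider a buyer $i$ of depth $h$. Her *reserve* $\rho_i$ is the least point of $\Gamma_h$ that is at least $R_i/8$. (If $R_i=0$, use the least point that is at least $1$.) Put
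$$\sigma_i=32w_h\rho_i,\qquad \gamma_i=K_h\rho_i>\sigma_i .$$
Then $\Pr(v_i>\sigma_i)\le R_i/\sigma_i\le1/(4w_h)$.

Buyer $i$ is *active* if every ancestor $j$ bids at most $\sigma_j$. By a union bound, she is inactive with probability at most $1/4$. A price $\theta\in\Gamma_h$ is *open* for $i$ if she is active, every buyer preceding her bids less than $\theta$, and every buyer outside $D(i)$ bids less than $K_h\theta$.

**Algorithm (LbLB).** Add up the probabilities and payments from the following three sales.

1. *High sale.* For an active buyer $i$, let $\pi_i$ be the least maximizer of $\theta\Pr(v_i\ge\theta)$ among her open prices $\theta\ge\gamma_i$. If she bids at least $\pi_i$, she buys probability $1/3$ for $\pi_i/3$.
2. *Low sale.* This applies to each buyer $i$ for whom $\rho_i$ is open.
   - Suppose no other buyer bids $\gamma_i$ or more. If $i$ bids at least $\rho_i$, she buys probability $1/3$ for $\rho_i/3$.
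   - Suppose some other buyer bids $\gamma_i$ or more. If $i$ bids more than $\sigma_i$, she makes that same purchase. Otherwise she receives the *commission* $(\sigma_i-\rho_i)/3$.
3. *Ticket sale.* This applies to each buyer $j$ such that nobody outside $D(j)$ bids $\gamma_j$ or more. The first descendant of $j$ in order of precedence who bids at least $\gamma_j$, if there is one, buys probability $1/(3w_{h(j)})$ for $\gamma_j/(3w_{h(j)})$.

**Illustration.** On the path $s\to1\to2$, suppose $\rho_1=1$, so that $\sigma_1=64$ and $\gamma_1=256$. Let the bids be $10$ and $1000$. By hiding buyer 2, buyer 1 would gain $3$ in the low sale. By inviting her, she receives a commission of $21$. Buyer 2's ticket costs $256/6$, which covers it.

**Theorem 1.** For every $\omega$, LbLB is feasible, DDSIC and IR, and runs no deficit. Its revenue is at least the total paid for purchases in the high and low sales.

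*Proof.* **Part 1: feasibility.** Suppose $i$ precedes $i'$ and both buy in the high sale, or both in the low sale, at unit prices $\theta$ and $\theta'$. Since $\theta'$ is open for $i'$, we have $\theta\le v_i<\theta'$. Both prices lie in $\Gamma_{h(i)}$, so $v_{i'}\ge\theta'\ge K_{h(i)}\theta$. Since $\theta$ is open for $i$, buyer $i'$ is a descendant of $i$.

In the high sale, $v_i\ge\gamma_i>\sigma_i$. In the low sale, $v_{i'}\ge\gamma_i$, so $i$ bought only because $v_i>\sigma_i$. In both cases $i'$ is inactive, a contradiction. So each of these sales allocates at most $1/3$.

Suppose tickets are sold for two buyers $j,j'$ of equal depth, with $\gamma_j\le\gamma_{j'}$. The purchaser for $j'$ lies outside $D(j)$ and bids at least $\gamma_j$, a contradiction. So the tickets allocate at most $\sum_h1/(3w_h)\le1/3$.

**Part 2: no deficit.** Suppose $j$, of depth $h$, receives a commission. Then $\rho_j$ is open, so nobody outside $D(j)$ bids $\gamma_j$ or more, and hence a descendant does. A ticket is therefore sold for $j$. It costs $K_h\rho_j/(3w_h)\ge\sigma_j/3$, which covers the commission.

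**Part 3: incentives.** Buyer $i$ faces one menu in the high sale, one in the low sale, and one ticket menu for each ancestor. No menu depends on her own bid, and each has an option of nonnegative utility. A truthful bid selects a best option in each. In particular, her commission equals her utility from the low purchase at value $\sigma_i$. This proves IR and truthfulness in bids.

Now let $i$ withhold invitations. By Lemma 1, her depth, her ancestors and her activity are unchanged. Buyers who preceded her still do. For $j=i$ or an ancestor of $i$, buyers outside $D(j)$ remain present and outside it.

So her set of open prices can only shrink. It is an upper set of the grid, so $\pi_i$ can only rise. A low offer available after hiding was available before. The same holds for the commission, since $V(T')\subseteq V(T)$.

The ticket for an ancestor $j$ is available to $i$ exactly when no bid of $\gamma_j$ or more comes from outside $D(j)$ or from a descendant of $j$ preceding $i$. Any such bid persists after hiding. Thus no menu improves. ∎

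**Theorem 2.** On every referral tree $T$ of depth at most $d$, the expected revenue of LbLB is at least
$$\frac{\mathrm{OPT}(V(T))}{192\,m_d}\ \ge\ \frac{\mathrm{OPT}(V(T))}{3456\log_2(d+1)}.$$

*Proof.* Let $M=\mathrm{OPT}(V(T))>0$. For $\theta\in\Gamma_{h(i)}$ with $\theta\ge R_i/8$, let $E_i(\theta)$ be the event that $\theta$ is open for $i$ and all other values are below $K_{h(i)}\theta$. This event does not involve $v_i$. Conditional on it,
$$i\text{ pays at least }\tfrac13\,\theta\Pr(v_i\ge\theta)\text{ in expectation for high and low purchases.}\tag{4}$$
This is trivial if $R_i=0$. Otherwise $\theta=\rho_i$ and the low sale gives (4), or $\theta\ge\gamma_i$ and the high sale gives it.

*Case 1: $\Pr(\max_j v_j\ge M/4)\ge1/4$.* Let $\theta$ be the power of two in $(M/8,M/4]$. By (1), $\theta\ge R_i/8$ for all $i$. With probability $1/m_d$, it lies in $\Gamma_d$ and hence in every buyer's grid. Fix such an $\omega$.

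Condition on all buyers preceding $i$ having values below $\theta$. The values remain independent and become stochastically smaller. So $i$ is inactive with probability at most $1/4$. By (1), another value reaches $256\theta$ with probability at most $1/32$. Hence $E_i(\theta)$ has conditional probability at least $1/2$. Summing (4) over $i$ gives revenue at least
$$\frac\theta6\sum_i\Pr(i\text{ is the first buyer with value}\ge\theta)\ \ge\ \frac{\theta}{24}\ \ge\ \frac M{192}.$$

*Case 2: $\Pr(\max_j v_j\ge M/4)<1/4$.* Let $x_i\ge M/2$ attain $R_i(M/2)$, and let $\theta_i>M/4$ be the power of two in $(x_i/2,x_i]$. It lies in $\Gamma_{h(i)}$ with probability at least $1/m_d$, and then $\Pr(E_i(\theta_i))\ge1-\frac14-\frac14$. By (4) and (1), the revenue is at least
$$\frac1{12m_d}\sum_iR_i(M/2)\ \ge\ \frac M{24m_d}.\qquad∎$$

## 6 Bayesian Setup and Optimal Auction

An *instance of depth $d$* consists of $N$, the value priors, and a distribution $\mu$ over networks whose referral trees have depth at most $d$. The seller knows the instance. Write $\mathrm{OPT}(\mu)=\mathbb E\,\mathrm{OPT}(V(T))$. By Fact 1, this bounds the revenue of every DBIC and IIR diffusion auction.

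In our hard instances, $\mu$ is supported on trees. Incentive constraints must still hold on all networks, as in Section 3.

### 6.1 Randomized referral auctions

**Theorem 3.** For all integers $J\ge1$ and $d\ge2J\,2^J$, there is an instance of depth $d$ with $\mathrm{OPT}(\mu)\ge J/6$ such that:

(a) every DBIC and IIR referral auction earns at most $5$, even if it is randomized and runs deficits;

(b) some deterministic DDSIC and IR diffusion auction without deficit, which sees all reported edges, earns at least $J/10$.

Since $J$ can be taken to be $(1-o(1))\log_2d$, Theorem 2 is tight up to a constant.

*Proof.* Let $q=2^J$. For $j=1,\dots,J$ there are $2q$ buyers of *class $j$*. Each has value $0$ with probability $1-1/q$, and otherwise a uniform value in $[0,2^j]$. There are also $2J^2q$ *helpers* of value $0$.

Draw $c_1,c_2,\dots$ independently and uniformly from $\{1,\dots,J\}$. The tree $S_j$ has *spine* buyers $a_1,\dots,a_{jq}$, where $a_t$ has class $\lceil t/q\rceil$. The seller's only child is $a_1$, and $a_{jq}$ is a leaf. For $t<jq$, buyer $a_t$ has $c_t$ helper children. One of them has the single child $a_{t+1}$, and the rest are leaves.

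The tree $S_*$ is $S_J$ with all unused buyers attached to $a_{Jq}$ as *spare* leaves. Identities are assigned uniformly at random, respecting the classes.

Let $\mu$ choose $S_j$ with probability $2^{-j}$ and $S_*$ with probability $2^{-J}$. On $S_j$, the posted price $2^{j-1}$ earns at least $(1-e^{-1/2})2^{j-1}\ge2^j/6$. So $\mathrm{OPT}(\mu)\ge J/6$.

**Part (a).** Let $U_t^j$ and $U_t^*$ be the interim utilities of $a_t$ in $S_j$ and $S_*$.

Suppose $t<jq$ and $c_t\ge2$ in $S_*$. Remove the child of $a_t$ that continues the spine, together with everything below it. Choose one of her remaining children at random. Below it, rebuild the rest of $S_j$ from randomly chosen spare leaves, with fresh counts. There are enough spare leaves, and the result is an $a_t$-reduction of $S_*$.

The result is distributed as $S_j$ conditioned on $c_t<J$. The events $c_t\ge2$ and $c_t<J$ are equally likely. So Lemma 2 and IIR give, for every $x$,
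$$\mathbb E[U_t^j(x);\,c_t<J]\le\mathbb E\,U_t^*(x).\tag{5}$$
For $t=jq$, buyer $a_t$ can drop all her children, so (5) holds without the restriction on $c_t$.

Let $a_t$ have class $\ell$. By IIR and (2), her expected payment on any tree is at most
$$\mathbb E[v\alpha(v)]\le\frac1q\int_0^{2^\ell}\alpha\ \le\ \frac1q\min\{U(2^\ell),\,2^\ell\}.$$
On $S_*$, (2) also gives
$$\mathbb E\,U_t^*(2^\ell)\le\mathbb E\,U_t^*(0)+q\,2^\ell\Pr(a_t\text{ wins in }S_*).$$

Let $B=\sum_t\mathbb E\,U_t^*(0)$, and let $W_\ell$ be the probability that a spine buyer of class $\ell$ wins in $S_*$. Helpers pay at most $0$ in expectation, and $\Pr(c_t=J)=1/J$. Combining these bounds with (5),
$$\mathrm{Rev}(S_j)\le\frac Bq+\sum_{\ell\le j}2^\ell\Big(W_\ell+\frac1J\Big).$$
Since $\sum_\ell W_\ell\le1$, we get $\sum_j2^{-j}\mathrm{Rev}(S_j)\le B/q+4$. Revenue is welfare minus utility, so $\mathrm{Rev}(S_*)\le q-B$. The total under $\mu$ is at most $5$.

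**Part (b).** Call a buyer $i$ of class $j$ *eligible* if deleting some of her reported edges, possibly none, turns the graph reachable from $s$ into a possible tree $S_j$ in which she is not $a_{jq}$. She then has a unique simple path from $s$, which does not depend on her report.

An eligible buyer wins at price $2^{j-1}$ if she bids at least that much and no earlier class-$j$ buyer on her path does. Withholding invitations cannot create eligibility. So this rule is DDSIC and IR, and it has no deficit.

For feasibility, let $i\ne i'$ be eligible through trees $P$ and $P'$. If $i'\in P$, both lie on the spine of $P$. If not, the path to $i'$ passes through $i$. So we may assume that $i$ lies on the path to $i'$.

The tree $P'$ contains all reported edges of $i$ and of her children. So exactly one of her children invites anybody. Since $i$ is not last in $P$, the tree $P$ contains that child and hence contains $i'$. Thus $i'$ has the same class as $i$, and they cannot both win.

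On $S_j$, exactly $q-1$ buyers are eligible, all of class $j$. The revenue is at least $(1-e^{-1/4})2^{j-1}\ge2^j/10$. ∎

### 6.2 Deterministic referral auctions

**Theorem 4.** Consider deterministic referral auctions that are DDSIC and IR and run no deficit.

(a) On every instance of depth $d$, one of them earns at least $\mathrm{OPT}(\mu)/d$.

(b) For every $d\ge4$, there is an instance of depth $d$ on which all of them earn at most $96\,\mathrm{OPT}(\mu)/d$. On that instance, LbLB with a suitable fixed $\omega$ earns at least $\mathrm{OPT}(\mu)/32$.

*Proof of (a).* Fix $h$ and run the auction of Fact 1 among the buyers of depth $h$. By Lemma 1, a buyer who withholds invitations keeps her depth and can only add competitors. So the auction is DDSIC. The formula in Fact 1 is subadditive in $S$, so the best $h$ earns at least $\mathrm{OPT}(\mu)/d$. ∎

The idea of (b) is as follows. To serve many depths, an auction must repeatedly buy back earlier offers. Once it promises one buyer a commission, it must be ready to sell cheaply to others in order to fund that promise. If she then bids zero, these cheap sales make later buybacks impossible.

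**The instance.** Let $n=\lfloor d/2\rfloor$ and $H=K_d\ge2n^2$. Let $Q$ be large in terms of $n$. For each *index* $u\le2Q^n$ there are two buyers:

- a helper $z_u$ of value $0$;
- a buyer $b_u$ whose value is $0$ with probability $1/2$, and otherwise uniform in $(0,H^u]$.

Set $I_0=0$, and draw independent gaps $I_t-I_{t-1}$ uniformly from $\{1,\dots,Q^{n-t+1}\}$ for $t=1,\dots,n$. Write $a_0=s$ and $a_t=b_{I_t}$. Let $v_t$ be the value of $a_t$, and let $\eta_t=H^{I_t-1}$. Every value with index below $I_t$ is at most $\eta_t$.

The tree $P_k$ has depth $2k$. For each $t\le k$, the children of $a_{t-1}$ are the helpers $z_u$ with $I_{t-1}<u\le I_t$. The only child of $z_{I_t}$ is $a_t$. Let $\mu(T)$ be proportional to $\sum_{k\le n}\mathbb E[H^{-I_k}\mathbf 1\{P_k=T\}]$.

**Scenarios.** Fix a deterministic DDSIC and IR auction without deficit.

A *$t$-scenario* is a tree formed from $P_t$ by adding descendants of $a_t$, such that all children of $a_t$ are helpers, together with bids for the added buyers. Helpers bid $0$, an added $b_u$ bids at most $H^u$, and $a_1,\dots,a_{t-1}$ bid their values.

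- Its *cast* is the set of added buyers $b_u$.
- Its *height* is the largest index in it.
- It is *small* if its cast has at most $tn$ members.
- It is *$x$-good* if $a_t$, with value $x$, has utility greater than $\eta_t$ in it.

Let $n_t=2^{n-t}n^3$. A position $t<n$ is *$x$-strong* if, for every set $Z$ of at most $n_t$ buyers, some small $x$-good $t$-scenario of height less than $I_{t+1}$ has a cast disjoint from $Z$. It is *strong* if it is $v_t$-strong.

Being $x$-strong is determined by the indices and $v_1,\dots,v_{t-1}$. It is monotone in $x$, because utility is nondecreasing in value.

**Lemma 3.** If $Q$ is large enough, then with probability at least $1-1/n$ the following hold for all $t<n$.

(i) If $v_t>0$ and $t$ is not strong, then $t$ is not $(v_t+2\eta_t)$-strong.

(ii) Let $x\in\{0,v_t+2\eta_t\}$, and suppose $t$ is not $x$-strong. Then some set $Z$ of at most $n_t$ buyers contains none of $a_{t+1},\dots,a_n$ and meets the cast of every small $x$-good $t$-scenario of height at most $I_n$.

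*Proof.* Fix the indices and earlier values. By monotonicity, (i) fails only if $v_t$ is positive and lies in a fixed interval of length $2\eta_t$. This has probability at most $1/H$, so (i) fails for some $t$ with probability at most $1/(2n)$.

For (ii), condition on $I_1,\dots,I_t$ and $v_1,\dots,v_t$. Let $\lambda$ be the least integer such that no set of at most $n_t$ buyers meets the casts of all small $x$-good $t$-scenarios of height at most $\lambda$. Put $\lambda=\infty$ if there is no such integer. Let $Z$ be a set of at most $n_t$ buyers that meets all those casts for heights below $\lambda$.

Position $t$ is $x$-strong exactly when $\lambda<I_{t+1}$. So (ii) can fail only if $I_{t+1}\le\lambda\le I_n$, or if $Z$ contains some $a_k$ with $k>t$.

Condition also on the gaps after the $(t+1)$st. Then $I_{t+1}$ is uniform on $Q^{n-t}$ values, while $I_n-I_{t+1}+1\le2Q^{n-t-1}$ is fixed. The two events have probabilities at most $2/Q$ and $nn_t/Q$. For large $Q$, the sum over all $t$ and $x$ is at most $1/(2n)$. ∎

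Call an outcome *typical* if (i) and (ii) hold for all $t<n$.

**Lemma 4.** Fix a typical outcome and a position $e<n$. Suppose there is a $0$-good $e$-scenario $Y$ of height at most $I_n$ whose cast has at most $(n-e)n^2$ members. Then every strong position $t<e$ has $v_t>0$.

*Proof.* Let $t$ be the last strong position before $e$, if there is one. We show that $v_t>0$, and that the hypothesis also holds at $t$. Induction then proves the lemma.

For each $f$ with $t<f<e$ and $v_f>0$, Lemma 3 gives a set $Z_f$ for $x=v_f+2\eta_f$. We have $n^3+\sum_{t<f<n}n_f\le n_t$. So there is a small $v_t$-good $t$-scenario $X$, of height less than $I_{t+1}$, whose cast avoids the cast of $Y$ and every $Z_f$. The helpers added in $X$ have indices strictly between $I_t$ and $I_{t+1}$. In $P_e$ they are therefore leaves attached to $a_t$.

Form a tree $A$ from $P_e$ by giving $a_e$ the following leaf children: her children in $Y$, and the cast of $X$. Buyer $a_e$ bids $0$, earlier buyers $a_f$ bid their values, and the cast bids as in $X$.

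Then $X$ is an $a_t$-reduction of $A$, so $a_t$ has utility above $\eta_t$ in $A$. By (3), there is a winner whose bid exceeds $\eta_t$. There are three cases.

*Case 1: the winner is $a_f$ with $t<f<e$.* Then $v_f>0$. With value $v_f+2\eta_f$, she could still bid $v_f$ and obtain at least $2\eta_f$. So $A$ is a $(v_f+2\eta_f)$-good $f$-scenario of height at most $I_n$.

Its cast consists of $a_{f+1},\dots,a_e$ and the cast of $X$. It has at most $n+tn\le fn$ members and avoids $Z_f$. This contradicts the choice of $Z_f$.

*Case 2: the winner $y$ is in the cast of $X$.* Her bid is at most $\eta_e$. Form $A'$ by attaching to $y$, as leaves, all buyers of $Y$ missing from $A$, with their bids from $Y$. Give $y$ a value $\beta$ larger than all the bids.

The tree $A$ is a $y$-reduction of $A'$, and in $A$ she can win with her old bid. So her utility in $A'$ is at least $\beta-\eta_e$.

The tree $Y$ does not contain $y$ and is an $a_e$-reduction of $A'$. So the utility of $a_e$ in $A'$ exceeds $\eta_e$. These two utilities sum to more than $\beta$, contradicting (3).

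*Case 3: the winner is $a_t$.* This is the only remaining case, so $v_t>0$.

Finally, form $C$ from $Y$ by attaching the cast of $X$ to $a_e$ as leaves, with their bids from $X$. Let $a_e$ bid $0$. Since $Y$ is an $a_e$-reduction of $C$, her utility in $C$ exceeds $\eta_e\ge v_t$. By (3), $a_t$ does not win in $C$.

But $X$ is an $a_t$-reduction of $C$, so $a_t$ is paid more than $\eta_t$. With value $0$ she could obtain the same payment. Hence $C$ is a $0$-good $t$-scenario of height at most $I_n$. Its cast has at most $(n-e)n^2+tn+n\le(n-t)n^2$ members. ∎

*Proof of Theorem 4(b).* Let $\kappa$ count the $0$-strong positions that come before the first $0$-strong position with value $0$. If there is no such position, count all $0$-strong positions.

Given the indices, whether $t$ is $0$-strong is decided by the earlier values, and $v_t=0$ with probability $1/2$. So $\Pr(\kappa\ge r)\le2^{-r}$ and $\mathbb E\kappa\le1$.

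A $0$-strong position is strong and satisfies the hypothesis of Lemma 4. In a typical outcome, therefore, no $0$-strong position follows one with value $0$. So $\kappa$ counts all $0$-strong positions with positive value.

Let $\mathcal W_k$ be the event that $a_k$ wins on $P_k$ with utility above $\eta_k$. Suppose that $\mathcal W_t$ and $\mathcal W_k$ both occur in a typical outcome, with $t<k$. By (3), $v_t>0$.

Since $P_t$ is an $a_t$-reduction of $P_k$, buyer $a_t$ loses on $P_k$ and is paid more than $\eta_t$. So $P_k$ is a small $0$-good $t$-scenario with cast $\{a_{t+1},\dots,a_k\}$. By Lemma 3(ii), $t$ is $0$-strong.

Thus at most $1+\kappa$ of the events $\mathcal W_k$ occur in a typical outcome, and at most $n$ occur otherwise. Hence $\sum_k\Pr(\mathcal W_k)\le3$.

By IR, revenue is at most the winner's value. A winner on $P_k$ other than $a_k$ has value at most $H^{I_k}/H$. With the other values fixed, the values at which $a_k$ wins with utility at most $\eta_k$ lie in an interval of length $\eta_k$. She has a positive value in that interval with probability at most $1/H$. Therefore
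$$\sum_{k\le n}\mathbb E\big[H^{-I_k}\mathrm{Rev}(P_k)\big]\le3+\frac{2n}H\le4 .$$
Posting the price $H^{I_k}/2$ shows that $\mathrm{OPT}(V(P_k))\ge H^{I_k}/8$. The auction thus earns at most a fraction $32/n\le96/d$ of $\mathrm{OPT}(\mu)$.

For LbLB, take $\omega\equiv-1\pmod{m_d}$. Then $\theta=H^{I_k}/2$ lies in $\Gamma_d$. On $P_k$, the event $E_{a_k}(\theta)$ holds whenever $a_k$ is active. By (4), the revenue is at least $\frac34\cdot\frac13\cdot\frac\theta4=H^{I_k}/32$, while $\mathrm{OPT}(V(P_k))\le H^{I_k}$. ∎

*Remark.* The linear loss needs both determinism and the no-deficit constraint. LbLB is an average of deterministic DDSIC and IR auctions: the high sale, the low sale, and the ticket sale at each depth, each scaled to the whole item. So on every instance, some deterministic auction earns an $\Omega(1/\log d)$ fraction if it may run deficits.

### 6.3 Identically distributed values

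**Theorem 5.** Let all values have the regular distribution $\Pr(v>x)=x^{-2}$ for $x\ge1$. For all large $d$, there is an instance of depth $d$ on which every DBIC and IIR referral auction earns $O(\mathrm{OPT}(\mu)/\sqrt{\log d})$.

The proof is in the appendix.

## 7 Summary and Plans of Extension

For independent priors, truthful and individually rational referral auctions lose a worst-case factor $\Theta(\log d)$ against Myerson's auction. Deterministic dominant-strategy ones without deficit lose $\Theta(d)$.

We have not determined the leading constants, or the exact optimum on a given instance. For i.i.d. regular values the worst-case loss lies between orders $\sqrt{\log d}$ and $\log d$. For i.i.d. values with monotone hazard rate, we do not know whether it is bounded. Our lower bounds concern auctions that use timestamps only to build the tree. Whether the timestamps themselves can replace the discarded edges remains open.

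## Appendix: Proof of Theorem 5

Let $J$ be the largest integer with $16^J+1\le d$. Put $\theta=2^J$, $\Delta=\theta^4$, $L=4J+2$ and $|N|=2L\Delta$. Draw independent counts $c_t\in\{1,\dots,L\}$ with $\Pr(c_t=\ell)\propto2^{-\ell}$.

The tree $C_k$ has $k$ levels. Level $t$ consists of $c_t$ children of $a_{t-1}$, one of which is $a_t$, where $a_0=s$. The tree $C_*$ is $C_\Delta$ with all unused buyers attached to $a_\Delta$ as spare leaves. Identities are uniformly random.

Let $\mu$ give weight $2^{-j}$ to $C_{4^j}$ for $J<j\le2J$, and weight $4L\theta^{-3}$ to $C_*$. We omit the normalizing constant. The posted price $\sqrt k$ earns at least $(1-1/e)\sqrt k$ on $C_k$, so the weighted benchmark is $\Omega(J)$.

Let $U_t^*$, $g_t^*$ and $v_t$ be the interim utility, allocation and value of $a_t$ in $C_*$. As in Theorem 3, buyer $a_t$ in $C_*$ has reductions to the following positions of $C_k$, where $t\le k\le\Delta$.

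- *Any leaf at level $t$.* She drops all her children. If $t<k$, a sibling continues the tree with spare leaves.
- *The position $a_t$, if $t<k$ and that position has fewer than $L$ children.* She starts with one more child and drops $a_{t+1}$. A remaining child continues the tree with spare leaves. The shift in $c_{t+1}$ changes probabilities by a factor of $2$.

Call the remaining buyers, the $a_t$ with $L$ children, *exceptional*. Their expected total value is at most $2\Delta\,2^{1-L}=1$. By Lemma 2, for every value $x$, the expected total interim utility of the other buyers at level $t$ is at most
$$\mathbb E[(c_t+1)U_t^*(x)]\le2\,\mathbb E[c_tU_t^*(x)].$$

For this prior, (2) gives $\mathbb E[v\alpha(v);v\ge x]=2\,\mathbb E[U(v)-U(x);v\ge x]$ for $x\ge1$. Taking $x=\theta$ and then $x=1$,
$$\mathbb E[v\alpha(v);v\ge\theta]\le2\,\mathbb E[U(v);v\ge\theta],\qquad \mathbb E[U(v);v\ge\theta]\le\theta^{-2}U(1)+\tfrac12\mathbb E[v\alpha(v)].$$
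Revenue is at most welfare, and winners with value below $\theta$ contribute at most $\theta$. With $B=\sum_t\mathbb E\,U_t^*(1)$, we obtain
$$\mathrm{Rev}(C_k)\le\theta+1+4L\theta^{-2}B+2\sum_{t\le k}\mathbb E[c_tv_tg_t^*].$$
We have $\sum_{j>J}2^{-j}\le1/\theta$, $\ \sum_{j:4^j\ge t}2^{-j}\le2/\sqrt t$ and $\sum_tg_t^*\le1$. Hence
$$\sum_j2^{-j}\mathrm{Rev}(C_{4^j})\le2+4L\theta^{-3}B+4\,\mathbb E\max_{t\le\Delta}\frac{c_tv_t}{\sqrt t}.$$
Since $\mathbb E c_t^2\le6$, the maximum exceeds $x$ with probability at most $6(1+\ln\Delta)/x^2$. So its mean is $O(\sqrt J)$.

Finally, $\mathrm{Rev}(C_*)\le\mathbb E\max_iv_i-B\le2\sqrt{|N|}-B$. Adding this with weight $4L\theta^{-3}$ cancels $B$ and contributes $O(L^{3/2}/\theta)=O(1)$. The weighted revenue is therefore $O(\sqrt J)$, against a benchmark of $\Omega(J)$, and $J=\Theta(\log d)$. ∎
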